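# A level-crossing proof of the Fraikin–Nesterov–Van Dooren theorem on the gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient method that Fraikin, Nesterov and Van Dooren proposed for minimizing a function over a compact equinormed set. The gradient is assumed Lipschitz-continuous on the convex hull of the set, and the fixed parameter of the method is at least the Lipschitz constant. Their theorem says that the objective values never increase, that accumulation points exist, and that each of them is stationary. We give a short self-contained proof. Stationarity follows from the fact that a nonincreasing sequence crosses a given level at most once, with no summation and no limit along the iterates. A comparison with earlier proofs and an application to the coupling of matrices are included.

*AMS classification:* 65K05; 65K10; 90C26

*Keywords:* Optimization; Gradient method; Equinormed set; Wandering point

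## 1. Introduction

Optimization under isometry constraints arises whenever matrices are compared through their restrictions to subspaces. For square matrices $A$ and $B$ of orders $m$ and $n$, Fraikin, Nesterov and Van Dooren [2] maximize the coupling

$$c(U,V)=\operatorname{tr}(U^{\mathrm T}AUV^{\mathrm T}B^{\mathrm T}V),\qquad U^{\mathrm T}U=V^{\mathrm T}V=I_k. \tag{1.1}$$

For this purpose they analyze a gradient method for minimizing a function $f$ over an *equinormed* set, that is, a compact subset of a sphere centered at the origin. Their main result [2, Theorem 1] assumes that $\nabla f$ is $L$-Lipschitz on the convex hull of the set and that the method uses a parameter $\ell\geqslant L$. It states that the method is monotone and has accumulation points, all of which satisfy a first-order optimality condition. Our subject is the proof of this result.

Several proofs are available. The original one sums the decreases of $f$, deduces that a measure of stationarity tends to zero, and appeals to compactness. Journée et al. [3] and Luss and Teboulle [6] use the same summation for the related problem of maximizing a convex function. Pauwels [9] treats closed sets with $\ell>L$, using the facts that the steps tend to zero and that the projection has a closed graph; see [4,8] for results under weaker smoothness assumptions. The shortest earlier argument known to us is that of Razaviyayn, Hong and Luo [11, Theorem 1], who pass to the limit along a subsequence in a chain of inequalities. They work on convex sets, but the relevant part of their proof does not use convexity.

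The proof given here needs no asymptotic information about the iterates. Around each nonstationary point we write down an open set that the method can visit only once. This shortens the reasoning and strengthens the conclusion, since the same open set serves for every starting point.

The underlying ideas are classical. The quadratic upper bound is the descent lemma [7, Lemma 1.2.3], which we reprove, and the monotonicity argument is the majorization–minimization principle (see [5]). Arguing on a neighborhood of a nonstationary point goes back at least to Polak [10]. A point with a neighborhood to which no trajectory returns is *wandering* in the sense of Birkhoff [1], and detecting such points with a Lyapunov function is standard in dynamics. Our contribution is to read such a neighborhood directly off the quadratic model, and so to dispense with the limit argument.

The remainder has four parts. Section 2 fixes the notation and introduces the quadratic model. Section 3 contains the theorem and its complete proof. Section 4 compares this proof with the earlier ones and returns to (1.1). Section 5 concludes.

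## 2. The relevance of the quadratic model

We begin with the notation and assumptions. Let $E$ be a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle$ and associated norm $\|\cdot\|$. For matrices we take $\langle X,Y\rangle=\operatorname{tr}X^{\mathrm T}Y$. The problem is

$$\min\{f(X):X\in\mathscr Q\}, \tag{2.2}$$

where $\mathscr Q\subset E$ is nonempty and closed. This includes all equinormed sets. The function $f$ is differentiable on an open set containing $\operatorname{Conv}(\mathscr Q)$, and for some $L>0$,

$$\|\nabla f(X)-\nabla f(Y)\|\leqslant L\|X-Y\|\qquad\forall X,Y\in\operatorname{Conv}(\mathscr Q). \tag{2.3}$$

Fix $\ell\geqslant L$. The *quadratic model* of $f$ at $X$ is

$$M(X,Y)=f(X)+\langle\nabla f(X),Y-X\rangle+\frac{\ell}{2}\|Y-X\|^2. \tag{2.4}$$

It is continuous on $\mathscr Q\times\mathscr Q$ and satisfies $M(X,X)=f(X)$. As a function of $Y$ it is coercive, so it attains its minimum on $\mathscr Q$.

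A step of the method in [2] maximizes $\Phi_\ell(X,Y)=f(X)-M(X,Y)$ over $Y\in\mathscr Q$, which is the same as minimizing $M(X,Y)$. We work with $M$ because its values can be compared directly with the levels of $f$.

## 3. The gradient method and its accumulation points

We first recall the optimality condition of [2], and then prove the theorem.

### 3.1. Recollection of the optimality condition

**Definition 1.** For $X\in\mathscr Q$, let

$$\phi_\ell(X)=f(X)-\min_{Y\in\mathscr Q}M(X,Y). \tag{3.5}$$

The point $X$ is *stationary* if $\phi_\ell(X)=0$.

This is the function $\phi_\ell$ of [2]. It is nonnegative because $M(X,X)=f(X)$.

As observed in [2], stationarity implies the usual first-order condition for (2.2). Indeed, at a stationary point $X$,

$$\left\langle\nabla f(X),\frac{Y-X}{\|Y-X\|}\right\rangle\geqslant-\frac{\ell}{2}\|Y-X\|\qquad\forall Y\in\mathscr Q\setminus\{X\}.$$

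Thus $\langle\nabla f(X),H\rangle\geqslant0$ whenever $H$ is a limit of these unit directions as $Y\to X$. This explains the terminology and is not used in the proof.

### 3.2. Stationarity by crossing a level

**Lemma 2.** *Under* (2.3) *and for* $\ell\geqslant L$, *we have* $f(Y)\leqslant M(X,Y)$ *for all* $X,Y\in\mathscr Q$.

**Proof.** Put $D=Y-X$. The function $t\mapsto M(X,X+tD)-f(X+tD)$ vanishes at $t=0$. By the Cauchy–Schwarz inequality and (2.3), its derivative on $[0,1]$ satisfies

$$\ell t\|D\|^2-\langle\nabla f(X+tD)-\nabla f(X),D\rangle\geqslant(\ell-L)\,t\|D\|^2\geqslant0.$$

Hence the function is nonnegative at $t=1$. □

The *gradient method* starts from any $X_0\in\mathscr Q$ and takes

$$X_{i+1}\in\operatorname*{Arg\,min}_{Y\in\mathscr Q}M(X_i,Y),\qquad i\geqslant0, \tag{3.6}$$

with ties broken arbitrarily. An *accumulation point* is a point each of whose neighborhoods contains $X_i$ for infinitely many indices $i$.

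**Theorem 1.** *Let* $\mathscr Q$ *be nonempty and closed, let* $f$ *satisfy* (2.3), *and let* $\ell\geqslant L$. *For any sequence generated by* (3.6):

(a) $f(X_{i+1})\leqslant f(X_i)$ *for all* $i\geqslant0$;

(b) *each nonstationary point of* $\mathscr Q$ *has a neighborhood in* $\mathscr Q$, *independent of the sequence, that contains* $X_i$ *for at most one index* $i$;

(c) *every accumulation point* $X_*$ *lies in* $\mathscr Q$ *and satisfies* $\phi_\ell(X_*)=0$, *and accumulation points exist if* $\mathscr Q$ *is bounded.*

**Proof.** By Lemma 2 and (3.6),

$$f(X_{i+1})\leqslant M(X_i,X_{i+1})\leqslant M(X_i,Y)\qquad\forall Y\in\mathscr Q. \tag{3.7}$$

Taking $Y=X_i$ gives (a).

If $X\in\mathscr Q$ is not stationary, there are $Y\in\mathscr Q$ and a number $\gamma$ with $M(X,Y)<\gamma<f(X)$. By continuity,

$$\mathscr W=\{Z\in\mathscr Q:\ M(Z,Y)<\gamma<f(Z)\} \tag{3.8}$$

is a neighborhood of $X$ in $\mathscr Q$. Whenever $X_i\in\mathscr W$, (3.7) gives

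$$f(X_{i+1})<\gamma<f(X_i).$$

A nonincreasing sequence crosses the level $\gamma$ at most once, which proves (b).

Accumulation points lie in the closed set $\mathscr Q$, so they are stationary by (b). If $\mathscr Q$ is bounded, they exist by the Bolzano–Weierstrass theorem. □

Parts (a) and (c) contain all of [2, Theorem 1], including the borderline case $\ell=L$. The set need not be equinormed or connected, and the minimizer in (3.6) need not be unique.

## 4. Comparison and application

We now identify the steps that have been saved, and then specialize the theorem to the problem that motivated it.

### 4.1. Comparison of the proofs

The proofs in Table 1 all start from an upper bound such as Lemma 2, and all use continuity. They differ in how they get from the resulting descent to the stationarity of an accumulation point.

**Table 1.** Steps leading from descent to stationarity

| Proof | Intermediate steps | Final step |
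|---|---|---|
| [2] | Bound $f$ below, sum the decreases, deduce $\phi_\ell(X_i)\to0$ | Limit along a subsequence, using lower semicontinuity of $\phi_\ell$ (left implicit) |
| [9], for $\ell>L$ | Prove a quadratic decrease, convergence of $f(X_i)$, and $X_{i+1}-X_i\to0$ | Limit along a subsequence, using a closed-graph lemma |
| [11] | Extract a convergent subsequence and compare its consecutive terms | Limit on both sides of the resulting inequality |
| Section 3.2 | Write down the open set (3.8) | A level is crossed at most once |

The closest competitor is [11]. In our notation, it extracts a subsequence $X_{i_j}\to X_*$ and uses $i_{j+1}\geqslant i_j+1$ to write

$$f(X_{i_{j+1}})\leqslant f(X_{i_j+1})\leqslant M(X_{i_j},X_{i_j+1})\leqslant M(X_{i_j},Y).$$

It then lets $j\to\infty$. That argument is already short, so our gain over it is smaller than over the others. We remove the subsequence, the comparison of the two indices and the passage to the limit, and examine just one step of the method. We also obtain the nonasymptotic statement (b) at no extra cost.

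In Polak's scheme [10], one verifies that $f$ decreases by a uniform amount near a nonstationary point and then derives a contradiction along a subsequence. Here the level $\gamma$ replaces both stages.

The only computation left is Lemma 2, and it is itself a consequence of part (a) for two-point equinormed sets. To see this, let $X\neq Y$. Translate the space so that $Y=-X$, and add a linear function to $f$ so that $M(X,Y)=f(X)$. Neither operation changes $L$ or the difference $M(X,Y)-f(Y)$. On the equinormed set $\{X,Y\}$, the step from $X$ to $Y$ is now allowed by (3.6). Part (a) therefore gives $f(Y)\leqslant f(X)=M(X,Y)$. In this sense, every proof of Theorem 1 also proves Lemma 2.

The summation in [2] has a quantitative by-product that is not part of the statement of its theorem. This remains available. Minimizing over $Y$ in (3.7) and summing gives

$$\sum_{i=0}^{N}\phi_\ell(X_i)\leqslant f(X_0)-f(X_{N+1}).$$

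### 4.2. Application to the coupling of matrices

Suppose that $\|X\|=r$ on $\mathscr Q$. Expanding the square in (2.4), as in [2], gives for $X,Y\in\mathscr Q$

$$M(X,Y)=f(X)-\langle\nabla f(X),X\rangle+\ell r^2-\langle\ell X-\nabla f(X),Y\rangle. \tag{4.9}$$

A step of the method thus maximizes a linear function over $\mathscr Q$.

Let $1\leqslant k\leqslant\min(m,n)$ and $\mathcal Q_{m,k}=\{U\in\mathbb R^{m\times k}:U^{\mathrm T}U=I_k\}$. Take $f=-c$ and $\mathscr Q=\mathcal Q_{m,k}\times\mathcal Q_{n,k}$, which is equinormed with $r^2=2k$. Since $f$ is a polynomial and $\operatorname{Conv}(\mathscr Q)$ is bounded, (2.3) holds for some $L$. By (4.9), the method becomes

$$\begin{aligned}
U_{i+1}&\in\operatorname*{Arg\,max}_{U\in\mathcal Q_{m,k}}\langle\ell U_i+\nabla_Uc(U_i,V_i),U\rangle,\\
V_{i+1}&\in\operatorname*{Arg\,max}_{V\in\mathcal Q_{n,k}}\langle\ell V_i+\nabla_Vc(U_i,V_i),V\rangle.
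\end{aligned} \tag{4.10}$$

This is the polar-factor iteration of [2] with a fixed parameter, and we recover its guarantee.

**Corollary 3.** *For fixed* $\ell\geqslant L$ *and any initial pair of isometries, the coupling is nondecreasing along* (4.10), *and the iterates have an accumulation point. At every accumulation point* $(U_*,V_*)$ *there are symmetric matrices* $\Lambda_1,\Lambda_2$ *such that*

$$\nabla_Uc(U_*,V_*)=U_*\Lambda_1,\qquad\nabla_Vc(U_*,V_*)=V_*\Lambda_2.$$

**Proof.** Theorem 1 gives monotonicity, existence and $\phi_\ell(U_*,V_*)=0$. By (4.9), $U_*$ then maximizes $\langle C,\cdot\rangle$ on $\mathcal Q_{m,k}$, where $C=\ell U_*+\nabla_Uc(U_*,V_*)$.

For every skew-symmetric $S$, the curve $e^{tS}U_*$ is feasible. Differentiating at $t=0$ gives $\langle CU_*^{\mathrm T},S\rangle=0$, so $CU_*^{\mathrm T}=U_*C^{\mathrm T}$. It follows that $C=U_*C^{\mathrm T}U_*$ and $U_*^{\mathrm T}C=C^{\mathrm T}U_*$. We may therefore take $\Lambda_1=C^{\mathrm T}U_*-\ell I_k$. The argument for $V_*$ is the same. □

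## 5. Conclusion

For an $L$-Lipschitz gradient and a fixed parameter $\ell\geqslant L$, the theorem of Fraikin, Nesterov and Van Dooren rests on the sign of one derivative and the crossing of one level. Boundedness of the feasible set serves only to produce an accumulation point, and the equinormed structure serves only to turn each step into a linear maximization. Like the original theorem, Theorem 1 does not assert convergence of the whole sequence, and it does not cover the adaptive choice of $\ell$ used in the implementation of [2].
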